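\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}
\setlist{noitemsep}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\maj}{\stackrel{m}{\succeq}}
\newcommand{\wmaj}{\stackrel{w}{\succeq}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}

\title{Limits of majorization for dispersive and star ordering of extremes from dependent proportional odds samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
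\maketitle

\begin{abstract}
Panja, Kundu and Pradhan compared the minimums of a heterogeneous and a homogeneous proportional odds sample in the dispersive order. They assumed a decreasing baseline failure rate, a mean odds ratio of at most one, and a log-convex Archimedean generator $\varphi$ with $\varphi/\varphi'$ concave. We determine how far this result extends to two heterogeneous samples ordered by majorization, for smooth strict generators under the same assumptions. The extension always holds for samples of size two. For size $n\ge3$ it requires a tail dependence coefficient of at most $2^{-1/\theta_n}$, where $\theta_n=(n+2+\sqrt{n^2+12n+4})/(2n)$, and the Clayton copula attains this bound. The same limit applies to their star order result and to the weaker excess wealth order. For maximums, the extension to majorization fails for three independent variables.
\end{abstract}

\section{Introduction}
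Let $X_{1:n}$ and $X_{n:n}$ be the smallest and the largest of the random variables (r.v.'s) $X_1,\ldots,X_n$. When the $X_i$ are component lifetimes, these are the failure times of the series and the parallel system. A basic question in reliability theory is how inequality among the components affects the size and the variability of these times. Results on size usually compare any two samples whose parameters are ordered by majorization. Results on variability often require one sample to be homogeneous. This paper examines whether that requirement can be removed.

Let $X$ and $Y$ have distribution functions $F$ and $G$ and survival functions $\bar F$ and $\bar G$. Following \citet{shaked}, $X$ is smaller than $Y$ in the
\begin{enumerate}[label=(\roman*)]
\item dispersive order ($X\le_{disp}Y$) if $G^{-1}(p)-F^{-1}(p)$ is increasing in $p\in(0,1)$;
\item star order ($X\le_\star Y$, for positive r.v.'s) if $G^{-1}(p)/F^{-1}(p)$ is increasing in $p\in(0,1)$;
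\item excess wealth order ($X\le_{ew}Y$) if $\int_{F^{-1}(p)}^\infty\bar F\le\int_{G^{-1}(p)}^\infty\bar G$ for all $p\in(0,1)$.
\end{enumerate}
The first order implies the third. Write $\alpha_{(1)}\le\cdots\le\alpha_{(n)}$ for the ordered entries of $\ba\in(0,\infty)^n$. We say that $\ba$ weakly supermajorizes $\bb$ ($\ba\wmaj\bb$) if $\sum_{i\le j}\alpha_{(i)}\le\sum_{i\le j}\beta_{(i)}$ for every $j$. If the totals are also equal, then $\ba$ majorizes $\bb$ ($\ba\maj\bb$); see \citet{moa}.

In the proportional odds (PO) model \citep{bennett,mo}, the survival odds of $X_i$ are $\alpha_i$ times those of a baseline $F$, so that
\[
\bar F_{X_i}(x)=\frac{\alpha_i\bar F(x)}{F(x)+\alpha_i\bar F(x)}.
\]
An Archimedean copula has the form $\varphi(\sum_{i=1}^n\phi(u_i))$, where $\phi=\varphi^{-1}$ and the generator $\varphi$ is $n$-monotone with $\varphi(0)=1$ and $\varphi(\infty)=0$ \citep{mcneil}. We write $X\sim PO(\bar F,\ba,\varphi)$ for a sample with the above marginals and this survival copula.

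Throughout, generators are strict (positive on $[0,\infty)$) and three times continuously differentiable on $(0,\infty)$. Baselines are supported on an interval and have a positive continuous density in its interior. Their hazard rate is $r$ and their reversed hazard rate is $\tilde r$. A baseline is DFR if $r$ is decreasing and IRHR if $\tilde r$ is increasing. Monotonicity is meant in the weak sense.

Dispersive and star comparisons with a homogeneous sample were obtained by \citet{yu} for independent exponential r.v.'s, and by \citet{lifang}, \citet{fang} and \citet{shrahili} under Archimedean dependence. In the PO model, \citet{kundu} showed that weak supermajorization orders the minimums of independent samples in hazard rate. \citet{panja21} and \citet{arab} compared the size of extremes of dependent PO samples. \citet{barmalzan} and \citet{samanta} gave sufficient conditions for several orders, including variability orders, with exponential and Weibull baselines.

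The closest work is \citet{panja}. Let $\cC$ be the class of log-convex generators for which $\varphi/\varphi'$ is concave. Their Theorem 2.1 states that $X_{1:n}\le_{disp}Y_{1:n}$ for $X\sim PO(\bar F,\ba,\varphi)$ and $Y\sim PO(\bar F,\beta\mathbf 1,\varphi)$, provided that $\varphi\in\cC$, $F$ is DFR and $\frac1n\sum\alpha_i\le\beta\le1$. Their Theorem 2.3 gives the star order when $xr(x)$ is decreasing. The condition on the parameters says exactly that $\ba\wmaj\beta\mathbf 1$ and $\beta\le1$. It is therefore natural to try to replace $\beta\mathbf 1$ by any vector $\bb$ with mean at most one.

We show that tail dependence limits this extension. Put $\rho=-\varphi/\varphi'$, so that $\varphi\in\cC$ if and only if $\rho$ is increasing and convex. The function $1+\rho'$ is the cross-ratio of \citet{oakes}. For $\varphi\in\cC$ we call
\[
\theta=\lim_{t\to\infty}\rho'(t)\in[0,\infty]
\]
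the \emph{index} of $\varphi$. Since $\log(\varphi(t)/\varphi(2t))=\int_t^{2t}dv/\rho(v)$, the tail dependence coefficient $\lambda=\lim_{t\to\infty}\varphi(2t)/\varphi(t)$ equals $2^{-1/\theta}$; compare \citet{charpentier}. The Clayton generator $(1+\theta t)^{-1/\theta}$ has $\rho(t)=1+\theta t$. It belongs to $\cC$ and has index $\theta$, and $\theta=0$ stands for independence.

Our main result concerns generators in $\cC$, all DFR baselines and mean odds ratios of at most one. For $n\ge3$, majorization can imply the dispersive order only if
\begin{equation}\label{thetan}
\theta\le\theta_n:=\frac{n+2+\sqrt{n^2+12n+4}}{2n}.
\end{equation}
For weak supermajorization and $n\ge2$, the bound is $\theta\le1+1/n$. Every Clayton copula within these bounds has the respective property, so both bounds are sharp. They remain necessary for the excess wealth order, which \citet{panja} proposed for further study. We have not found a restriction of this kind in the literature.

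Section 2 proves these results and gives exact criteria on the generator. It also gives a comparison of two heterogeneous samples that is valid for all of $\cC$. Section 3 deals with maximums. Section 4 contains explicit examples, and Section 5 concludes.

\section{Dispersive and star ordering of minimums of two heterogeneous dependent PO samples}

In this section $X\sim PO(\bar F,\ba,\varphi)$ and $Y\sim PO(\bar F,\bb,\varphi)$. We work on the scale of the survival odds $w>0$. Put
\[
u(w)=\frac{w}{1+w},\qquad H(w)=\phi(u(w)),\qquad h=-H',\qquad k(w)=\frac{\rho'(H(w))}{1+w}.
\]
The function $H$ decreases strictly from $\infty$ to $0$. From $\phi'(u)=-\rho(\phi(u))/u$ we get, for every generator,
\begin{equation}\label{bR}
b(w):=wh(w)=\frac{\rho(H(w))}{1+w},\qquad R(w):=-\frac{wh'(w)}{h(w)}=1+u(w)+k(w).
\end{equation}
If $\varphi$ is log-convex, then $k\ge0$, $b$ is decreasing, $h(\infty)=0$ and $H''=hR/w>0$. In that case we also put $P(w)=-wH'''(w)/H''(w)$.

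For the baseline $\bar F(x)=e^{-x}$, let $Q_{\ba}(q)$ be the point at which the survival function of $X_{1:n}$ equals $q\in(0,1)$. Then
\begin{equation}\label{Q}
Q_{\ba}(q)=\log(1+1/s),\quad\text{where $s=s_{\ba}(q)$ solves}\quad\sum_{i=1}^nH(\alpha_is)=\phi(q).
\end{equation}
As $q$ increases from $0$ to $1$, $s$ increases from $0$ to $\infty$. We write $\ba\trianglelefteq\bb$ if $Q_{\bb}-Q_{\ba}$ is decreasing, that is, if $X_{1:n}\le_{disp}Y_{1:n}$ for the exponential baseline.

The first lemma shows that this baseline decides all the others. It is an instance of a standard closure property of the dispersive order \citep[Section 3.B]{shaked}.

\begin{lem}\label{lem:base}
The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\ba\trianglelefteq\bb$;
\item $X_{1:n}\le_{disp}Y_{1:n}$ for every DFR baseline;
\item $X_{1:n}\le_\star Y_{1:n}$ for every baseline on the positive half-line with $xr(x)$ decreasing on its support.
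\end{enumerate}
\end{lem}
\begin{proof}
Let $\Lambda=-\log\bar F$. For a general baseline, $Q_{\ba}$ is replaced by $\Lambda^{-1}(Q_{\ba})$. Assume (a). Then $|Q_{\bb}'|\ge|Q_{\ba}'|$, and $Q_{\bb}\ge Q_{\ba}$ because both functions vanish as $q\to1$. Hence $f(Q_{\bb})-f(Q_{\ba})$ is decreasing for every increasing convex differentiable $f$. Taking $f=\Lambda^{-1}$ gives (b), and taking $f=\log\Lambda^{-1}$ gives (c). For the converses, use $\bar F(x)=e^{-x}$ in (b) and $\bar F(x)=1/x$, $x\ge1$, in (c).
\end{proof}

For $\sigma>0$, let $\cM(n,\sigma)$ be the set of $n$-dimensional generators such that
\[
\ba\maj\bb\ \text{ and }\ \sum_{i=1}^n\beta_i\le\sigma\quad\Longrightarrow\quad\ba\trianglelefteq\bb .
\]
Define $\cW(n,\sigma)\subseteq\cM(n,\sigma)$ in the same way with $\wmaj$ in place of $\maj$. The setting of \citet{panja} is $\sigma=n$.

To study these sets we differentiate quantiles with respect to the parameters, as in \citet{saunders}. Given $\ba$ and $s>0$, put
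\[
w_i=\alpha_is,\qquad\pi_i=\frac{b(w_i)}{\sum_jb(w_j)},\qquad T=\frac1{1+s}+\sum_{i=1}^n\pi_iR(w_i).
\]
Implicit differentiation of \eqref{Q} gives $\partial Q_{\ba}(q)/\partial\alpha_j=V_j(s_{\ba}(q))$, where
\begin{equation}\label{V}
V_j(s)=\frac{h(\alpha_js)}{(1+s)\sum_i\alpha_ih(\alpha_is)},\qquad sV_j'(s)=-V_j(s)\,\{R(w_j)+1-T\}.
\end{equation}

\begin{lem}\label{lem:local}
Let $\varphi$ be log-convex. Below, $s$ ranges over $(0,\infty)$ and $\ba$ over the positive vectors with $\sum\alpha_i\le\sigma$.
\begin{enumerate}[label=(\roman*)]
\item $\varphi\in\cM(n,\sigma)$ if and only if
\begin{equation}\label{local}
\int_{w_1}^{w_2}H''(w)\{P(w)-T\}\,dw\ge0\quad\text{whenever }\alpha_1<\alpha_2 .
\end{equation}
In that case $P(w_1)\ge T$ whenever $\alpha_1=\alpha_2$.
\item $\varphi\in\cW(n,\sigma)$ if and only if $\varphi\in\cM(n,\sigma)$ and always $R(w_1)+1\ge T$.
\end{enumerate}
\end{lem}
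\begin{proof}
(i) Membership in $\cM(n,\sigma)$ means that $Q_{\ba}(q)-Q_{\ba}(q')$ is Schur-concave in $\ba$ for all $q<q'$. Majorization is generated by permutations and by transfers from a larger entry to a smaller one \citep[Chapters 2 and 3]{moa}. So the condition is that $V_1-V_2$ is decreasing in $s$ whenever $\alpha_1<\alpha_2$. By \eqref{V}, this means
\[
h(w_1)R(w_1)-h(w_2)R(w_2)+(1-T)\{h(w_1)-h(w_2)\}\ge0 .
\]
Since $-h'=H''$ and $-(hR)'=(P-1)H''$, this is \eqref{local}. For the last assertion, divide by $w_2-w_1$ and let $\alpha_1$ and $\alpha_2$ approach each other with their sum fixed.

(ii) If $\ba\wmaj\bb$, then raising the largest entry of $\ba$ until the totals agree gives a vector that majorizes $\bb$. Also, $\ba\le\bb$ entrywise implies $\ba\wmaj\bb$. So the additional requirement is that $Q_{\ba}(q)-Q_{\ba}(q')$ is increasing in each entry. By symmetry this says that $V_1$ is decreasing, and \eqref{V} completes the proof.
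\end{proof}

The next theorem is the obstruction. It assumes only the excess wealth order, and only for one baseline.

\begin{thm}\label{thm:barrier}
Let $\varphi\in\cC$ have index $\theta$, let $\bar F(x)=e^{-x}$, and let $\sigma>0$.
\begin{enumerate}[label=(\roman*)]
\item Let $n\ge3$. If $X_{1:n}\le_{ew}Y_{1:n}$ whenever $\ba\maj\bb$ and $\sum\beta_i\le\sigma$, then
\begin{equation}\label{condM}
\theta\le2\quad\text{and}\quad\sigma\theta(\theta-1)\le2(\theta+1).
\end{equation}
\item Let $n\ge2$. If $X_{1:n}\le_{ew}Y_{1:n}$ whenever $\ba\wmaj\bb$ and $\sum\beta_i\le\sigma$, then
\begin{equation}\label{condW}
\theta\le2\quad\text{and}\quad\sigma(\theta-1)\le1.
\end{equation}
\end{enumerate}
In particular, \eqref{condM} is necessary for $\varphi\in\cM(n,\sigma)$, $n\ge3$, and \eqref{condW} is necessary for $\varphi\in\cW(n,\sigma)$, $n\ge2$.
\end{thm}
\begin{proof}
We may assume $\theta>1$. Put $D=Q_{\bb}-Q_{\ba}$ and $A(q)=q^{-1}\int_0^qD$. The excess wealth of $X_{1:n}$ beyond $Q_{\ba}(q)$ is $\int_0^q\{Q_{\ba}(v)-Q_{\ba}(q)\}\,dv$. So the excess wealth order says that $D\le A$. Then $A'=(D-A)/q\le0$, and hence
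\begin{equation}\label{gap}
D(q)\le D(0+)\quad\text{for all }q,
\end{equation}
provided that the limit exists. By \eqref{bR}, $R(w)\to\theta+1$ as $w\to0$. Since $h(aw)/h(w)=\exp\{-\int_1^aR(tw)\,dt/t\}$, l'H\^opital's rule gives
\begin{equation}\label{rv}
\lim_{w\to0}H(aw)/H(w)=a^{-\theta}\qquad(a>1),
\end{equation}
where the limit is $0$ if $\theta=\infty$.

Suppose first that $\theta=\infty$. For small $\varepsilon$, take $\ba=\varepsilon(1,\ldots,1,1,3)$ and $\bb=\varepsilon(1,\ldots,1,2,2)$ in (i). In (ii), take $\ba=\varepsilon(1,\ldots,1,1)$ and $\bb=\varepsilon(1,\ldots,1,2)$. As $H$ is strictly decreasing and strictly convex, $s_{\ba}>s_{\bb}$ and so $D>0$. Both vectors have smallest entry $\varepsilon$, so both $H(\varepsilon s_{\ba})$ and $H(\varepsilon s_{\bb})$ lie in $[\phi(q)/n,\phi(q)]$. By \eqref{rv}, $s_{\ba}/s_{\bb}\to1$ as $q\to0$. Thus $D(0+)=0$, which contradicts \eqref{gap}.

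Now let $1<\theta<\infty$ and $S(\ba)=\sum\alpha_i^{-\theta}$. By \eqref{rv}, for every $a>0$,
\[
\frac{\sum_iH(a\alpha_is)}{\sum_iH(\beta_is)}\longrightarrow a^{-\theta}\frac{S(\ba)}{S(\bb)}\qquad(s\to0).
\]
Since $H$ is monotone, $s_{\ba}/s_{\bb}\to\{S(\ba)/S(\bb)\}^{1/\theta}$, and $D(0+)$ is the logarithm of this limit. So for every pair covered by the hypothesis, \eqref{gap} becomes
\begin{equation}\label{Z}
Q_{\bb}(q)+\theta^{-1}\log S(\bb)\le Q_{\ba}(q)+\theta^{-1}\log S(\ba).
\end{equation}

We now bound $L(w)=w^{\theta+1}h(w)$ from both sides. Convexity of $\rho$ gives $\rho'\le\theta$, and hence
\[
\frac{wL'(w)}{L(w)}=\theta-u(w)-k(w)\ge(\theta-1)u(w).
\]
Thus $L(w)/(1+w)^{\theta-1}$ is increasing, the limit $L_0=L(0+)\in[0,\infty)$ exists, and
\begin{equation}\label{lower}
L(w)\ge L_0(1+w)^{\theta-1}.
\end{equation}

In case (i), apply \eqref{Z} to an infinitesimal transfer from $\alpha_2$ to $\alpha_1<\alpha_2$. For every $s>0$ this gives
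\[
V_1(s)-V_2(s)\le(\alpha_1^{-\theta-1}-\alpha_2^{-\theta-1})/S(\ba).
\]
Divide by $\alpha_2-\alpha_1$ and let both entries tend to $a<\sigma/2$, the other entries being equal to a small $\varepsilon$. Since $\sum\alpha_ih(\alpha_is)=s^{-\theta-1}\sum\alpha_i^{-\theta}L(\alpha_is)$, we obtain
\[
(as)^{\theta+2}H''(as)\le(\theta+1)(1+s)\,\frac{2a^{-\theta}L(as)+(n-2)\varepsilon^{-\theta}L(\varepsilon s)}{2a^{-\theta}+(n-2)\varepsilon^{-\theta}} .
\]
Because $n\ge3$, the fraction tends to $L_0$ as $\varepsilon\to0$. Putting $s=w/a$ and letting $a\to\sigma/2$ gives
\[
H''(w)\le(\theta+1)L_0\,(1+2w/\sigma)\,w^{-\theta-2}.
\]
In particular $L_0>0$. Integrate from $w$ to $\infty$ and use \eqref{lower}:
\[
(1+w)^{\theta-1}\le\frac{L(w)}{L_0}\le1+\frac{2(\theta+1)}{\sigma\theta}\,w\qquad(w>0).
\]
Letting $w\to\infty$ and $w\to0$ gives the two inequalities in \eqref{condM}.

In case (ii), apply \eqref{Z} to an infinitesimal increase of the first entry of $\ba=(a,\varepsilon,\ldots,\varepsilon)$, where $a<\sigma$. This gives $V_1(s)\le a^{-\theta-1}/S(\ba)$. Letting $\varepsilon\to0$ as before, we get $L(as)\le(1+s)L_0$, and so $L_0>0$. Put $s=w/a$, let $a\to\sigma$ and use \eqref{lower}. Then $(1+w)^{\theta-1}\le1+w/\sigma$ for all $w>0$, and \eqref{condW} follows.
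\end{proof}

When the index is at least one, membership reduces to the monotonicity of functions of one variable.

\begin{thm}\label{thm:exact}
Let $\varphi\in\cC$ have index $\theta\in[1,\infty)$, and let $n\ge3$. Then $\varphi\in\cM(n,\sigma)$ if and only if
\begin{equation}\label{critM}
w^{\theta+2}H''(w)/(\sigma+2w)\quad\text{is decreasing in }w>0 .
\end{equation}
Further, $\varphi\in\cW(n,\sigma)$ if and only if \eqref{critM} holds and
\begin{equation}\label{critW}
w^{\theta+1}h(w)/(\sigma+w)\quad\text{is decreasing in }w>0 .
\end{equation}
These conditions are also sufficient when $n=2$.
\end{thm}
\begin{proof}
Put $f(w)=\sigma/(\sigma+2w)$. Taking logarithmic derivatives, \eqref{critM} says that $P(w)\ge\theta+1+f(w)$, and \eqref{critW} says that $R(w)\ge\theta+\sigma/(\sigma+w)$.

For necessity, take $\ba=(a,a,\varepsilon,\ldots,\varepsilon)$ with $a<\sigma/2$. As $\varepsilon\to0$, we have $b(\varepsilon s)\to\infty$ and $R(\varepsilon s)\to\theta+1$. Hence $T\to\theta+1+1/(1+s)$. Lemma \ref{lem:local}(i) gives $P(as)\ge\theta+1+1/(1+s)$. Putting $s=w/a$ and letting $a\to\sigma/2$ yields \eqref{critM}. The same argument with $\ba=(a,\varepsilon,\ldots,\varepsilon)$, $a\to\sigma$ and Lemma \ref{lem:local}(ii) yields \eqref{critW}.

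For sufficiency, note that $R(w)\le1+(w+\theta)/(1+w)\le\theta+1$, since $\theta\ge1$. Also $s\ge(w_1+w_2)/\sigma$. Therefore
\begin{equation}\label{Tbound}
T\le\theta+1+f\Big(\frac{w_1+w_2}{2}\Big).
\end{equation}
Under \eqref{critM} we have $P>0$, so $H''$ is decreasing. The function $f$ is decreasing and convex. Chebyshev's and Jensen's inequalities give
\[
\frac{\int_{w_1}^{w_2}H''f}{\int_{w_1}^{w_2}H''}\ge\frac1{w_2-w_1}\int_{w_1}^{w_2}f\ge f\Big(\frac{w_1+w_2}{2}\Big).
\]
With \eqref{Tbound}, this proves \eqref{local}. If \eqref{critW} holds as well, then \eqref{Tbound} gives $T\le\theta+1+\sigma/(\sigma+w_1)\le R(w_1)+1$.
\end{proof}

A generator is valid in all dimensions exactly when it is completely monotone, and it is then log-convex. The next theorem identifies those for which the extension holds at every sample size. It does not assume that $\varphi\in\cC$.

\begin{thm}\label{thm:all}
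Let $\varphi$ be completely monotone and let $c=\sup_{w>0}k(w)$. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\varphi\in\cW(n,n)$ for all $n\ge2$;
\item $\varphi\in\cM(n,n)$ for all $n\ge2$;
\item $c<\infty$ and $w^{c+2}H''(w)$ is decreasing.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (a) implies (b). Assume (b) and fix $w,v>0$. Take $s=\{2w+(n-2)v\}/n$ and $\ba=(w,w,v,\ldots,v)/s$, so that $\sum\alpha_i=n$. Lemma \ref{lem:local}(i) gives $P(w)\ge T$. As $n\to\infty$, we have $T\to1/(1+v)+R(v)=2+k(v)$. Hence $P\ge c+2$, which is (c).

Assume (c) and let $\sum\alpha_i\le n$. Since $b$ is decreasing and $u$ is increasing and concave,
\begin{equation}\label{ubar}
\sum_i\pi_iu(w_i)\le\frac1n\sum_iu(w_i)\le u\Big(\frac1n\sum_iw_i\Big)\le u(s).
\end{equation}
By \eqref{bR}, $T\le c+2\le P$, and \eqref{local} holds. Moreover, (c) gives $h(w)=\int_w^\infty H''\le wH''(w)/(c+1)$. Thus $R+1\ge c+2\ge T$, and Lemma \ref{lem:local} gives (a).
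\end{proof}

We can now show that Clayton copulas attain the bounds of Theorem \ref{thm:barrier}.

\begin{coro}\label{cor:clayton}
Let $\varphi$ be the Clayton generator with parameter $\theta\ge0$.
\begin{enumerate}[label=(\roman*)]
\item If $\theta\le1$, then $\varphi\in\cW(n,n)$ for all $n\ge2$.
\item If $\theta\ge1$ and $n\ge3$, then $\varphi\in\cM(n,\sigma)$ if and only if \eqref{condM} holds.
\item If $\theta\ge1$ and $n\ge2$, then $\varphi\in\cW(n,\sigma)$ if and only if \eqref{condW} holds.
\end{enumerate}
\end{coro}
\begin{proof}
Here $c=\theta$, $w^{\theta+1}h(w)=(1+w)^{\theta-1}$ and $w^{\theta+2}H''(w)=(1+w)^{\theta-2}(\theta+1+2w)$. The logarithmic derivative of the last function is
\[
\frac{(\theta-1)(\theta+2w)}{(1+w)(\theta+1+2w)} .
\]
So (i) follows from Theorem \ref{thm:all}. In (ii) and (iii), necessity is Theorem \ref{thm:barrier}. With $v=2w$, condition \eqref{critM} reads
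\[
(2-\theta)v^2+\{\theta+3-(\theta-1)(\theta+\sigma)\}v+\{2(\theta+1)-\sigma\theta(\theta-1)\}\ge0\qquad(v>0).
\]
Under \eqref{condM} the first and last coefficients are nonnegative. Since $\sigma(\theta-1)\le2+2/\theta$, the middle one is at least $(2-\theta)(\theta^2-1)/\theta\ge0$. Theorem \ref{thm:exact} now gives (ii). Finally, \eqref{condW} implies \eqref{condM}. It also implies $(\theta-1)(\sigma+w)\le1+w$, which is \eqref{critW}. This proves (iii).
\end{proof}

Taking $\sigma=n$ gives the result announced in the introduction.

\begin{coro}\label{cor:main}
For $n\ge3$, the largest tail dependence coefficient of a generator in $\cC\cap\cM(n,n)$ is $2^{-1/\theta_n}$. For $n\ge2$, the largest one in $\cC\cap\cW(n,n)$ is $2^{-n/(n+1)}$. The Clayton generator with parameter $\theta\ge0$ belongs to the first set exactly when $\theta\le\theta_n$, and to the second exactly when $\theta\le1+1/n$.
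\end{coro}
\begin{proof}
The number $\theta_n$ in \eqref{thetan} is the positive root of $n\theta(\theta-1)=2(\theta+1)$, and $1<\theta_n\le\theta_3=2$. Apply Theorem \ref{thm:barrier} and Corollary \ref{cor:clayton}.
\end{proof}

\begin{remark}
If $\varphi\in\cC$, $\theta>2$ and $n\ge3$, the extension fails however small the odds ratios are required to be. In the other direction, for Clayton copulas with $1\le\theta<\theta_n$, Corollary \ref{cor:clayton}(ii) allows some mean odds ratios above one. The independent case of Corollary \ref{cor:clayton}(i) can also be deduced from \citet{kundu}: the minimums are then DFR, so the hazard rate order implies the dispersive order \citep{bagai}.
\end{remark}

One may ask whether Theorem \ref{thm:barrier} holds for all log-convex generators. It does not.

\begin{counterexample}
Let $\varphi(t)=1/(1+t^{1/\delta})$ with $\delta>1$ \citep[family 4.2.12]{nelsen}. This generator is completely monotone, with $H(w)=w^{-\delta}$ and $k=\delta-u$. So $c=\delta$ and $w^{c+2}H''(w)$ is constant. By Theorem \ref{thm:all}, $\varphi\in\cW(n,n)$ for all $n\ge2$, although $\lambda=2^{-1/\delta}$ can be arbitrarily close to one. Here $\varphi/\varphi'$ is not concave.
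\end{counterexample}

All of $\cC$ is recovered if majorization is replaced by the monotone ratio condition of \citet{mop}. The case of constant $\bb$ below is that of \citet{panja}, and the proof, like theirs, rests on Chebyshev's sum inequality.

\begin{thm}\label{thm:ratio}
Let $\varphi\in\cC$. If $\alpha_{(i)}/\beta_{(i)}$ is increasing in $i$ and $\sum\alpha_i\le\sum\beta_i\le n$, then $\ba\trianglelefteq\bb$. In particular, $\cC\subseteq\cM(2,2)$.
\end{thm}
\begin{proof}
Arrange both vectors increasingly. Join them by the path
\[
\gamma_i(\tau)=m(\tau)\frac{\alpha_i^{1-\tau}\beta_i^\tau}{\sum_j\alpha_j^{1-\tau}\beta_j^\tau},\qquad m(\tau)=(1-\tau)\sum_j\alpha_j+\tau\sum_j\beta_j,\qquad0\le\tau\le1 .
\]
Then $\gamma_i$ is increasing in $i$ and $d_i=\gamma_i'/\gamma_i$ is decreasing in $i$. Also $\sum\gamma_i\le n$ and $\sum\gamma_id_i=m'\ge0$. Evaluate $w_i$, $\pi_i$ and $V_i$ at $\boldsymbol\gamma(\tau)$. Since $\partial_\tau Q_{\boldsymbol\gamma}=\sum\gamma_id_iV_i$, it suffices to show that this sum is decreasing in $s$.

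Write $k_i=k(w_i)$ and $u_i=u(w_i)$. By \eqref{bR} and \eqref{V},
\[
-s(1+s)\sum_i\gamma_id_iV_i'(s)=\sum_i\pi_id_i\Big(k_i-\sum_j\pi_jk_j\Big)+\sum_i\pi_id_iu_i+\Big(u(s)-\sum_j\pi_ju_j\Big)\sum_i\pi_id_i .
\]
As $\varphi\in\cC$, the function $k$ is decreasing. So the first term is nonnegative by Chebyshev's inequality with weights $\pi_i$.

For any positive decreasing function $f$, Chebyshev's inequality with weights $w_i$ gives
\[
\sum_iw_id_if(w_i)\ge\frac{\sum_iw_id_i\,\sum_iw_if(w_i)}{\sum_iw_i}\ge0 .
\]
Take $f=h$, and then $f=hu=\rho(H(w))/(1+w)^2$. This shows that $\sum\pi_id_i\ge0$ and $\sum\pi_id_iu_i\ge0$. Inequality \eqref{ubar} used only log-convexity and the bound on the total, so it applies here. Hence the other two terms are also nonnegative.

Finally, if $n=2$ and $\ba\maj\bb$, then $\alpha_{(1)}/\beta_{(1)}\le1\le\alpha_{(2)}/\beta_{(2)}$.
\end{proof}

\section{Dispersive and star ordering of maximums of two heterogeneous dependent PO samples}

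In this section $\varphi$ generates the copula itself, so that $X_{n:n}$ has distribution function $\varphi(\sum_i\phi(F_{X_i}(x)))$. Theorems 3.1 and 3.3 of \citet{panja} compare $X_{n:n}$ with the maximum $Y_{n:n}$ of a homogeneous sample whose odds ratio is at least $\frac1n\sum\alpha_i$. They give $X_{n:n}\ge_{disp}Y_{n:n}$ for IRHR baselines, and $X_{n:n}\ge_\star Y_{n:n}$ when $x\tilde r(x)$ is increasing.

Their assumptions on the generator say that $\rho$ is decreasing and concave. A positive function on $(0,\infty)$ with these properties is constant, so the only strict generator covered is that of independence. We therefore consider all strict generators.

Write $1/\ba=(1/\alpha_1,\ldots,1/\alpha_n)$. The r.v.'s $-X_i$ follow the model of Section 2 with odds ratios $1/\ba$, and their baseline is DFR exactly when $F$ is IRHR. By Lemma \ref{lem:base}, $X_{n:n}\ge_{disp}Y_{n:n}$ for all IRHR baselines if and only if $1/\bb\trianglelefteq1/\ba$. Taking logarithms, this is also equivalent to $X_{n:n}\ge_\star Y_{n:n}$ for all positive baselines with $x\tilde r(x)$ increasing. The deciding baselines are $F(x)=e^x$, $x\le0$, and the uniform distribution on $(0,1)$, respectively.

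Let $\cN(n)$ be the set of $n$-dimensional generators for which $\ba\maj\bb$ implies $1/\bb\trianglelefteq1/\ba$. Put
\[
K(w)=wb(w)=u(w)\rho(H(w)),\qquad\eta(w)=\frac{wK'(w)}{K(w)}=\frac{1-\rho'(H(w))}{1+w}.
\]
The first theorem gives a necessary condition, which is exact for samples of size two.

\begin{thm}\label{thm:max2}
If $n\ge2$ and $\varphi\in\cN(n)$, then $\eta$ is nonnegative and decreasing, and
\[
M_\gamma(s)=\frac{\eta(s)}{2+(n-2)\,b(\gamma s)/b(s)}
\]
is decreasing in $s$ for every $\gamma>0$. Conversely, if $\eta$ is nonnegative and decreasing, then $\varphi\in\cN(2)$.
\end{thm}
\begin{proof}
Now let $w_i=s/\alpha_i$. By \eqref{V}, $\partial Q_{1/\ba}/\partial\alpha_j=-K(w_j)/\{(1+s)\sum_i\alpha_iK(w_i)\}$. Membership in $\cN(n)$ means that $Q_{1/\ba}(q)-Q_{1/\ba}(q')$ is Schur-convex in $\ba$ for all $q<q'$. As in Lemma \ref{lem:local}, this holds if and only if
\begin{equation}\label{maxlocal}
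\frac{K(w_1)-K(w_2)}{(1+s)\sum_i\alpha_iK(w_i)}\quad\text{is decreasing in $s$ whenever }\alpha_1<\alpha_2 .
\end{equation}

Let $\varphi\in\cN(n)$. Letting $q'\to1$ shows that $Q_{1/\ba}(q)$ is Schur-convex. So the expression in \eqref{maxlocal} is nonnegative, and hence $\eta\ge0$. Replace $(\ba,s)$ by $(\varepsilon\ba,\varepsilon s)$, which leaves the $w_i$ unchanged, multiply by $\varepsilon$, and let $\varepsilon\to0$. This shows that \eqref{maxlocal} also holds without the factor $1+s$. Now take $\ba=(a,1,1/\gamma,\ldots,1/\gamma)$, divide by $1-a$ and let $a\uparrow1$. The limit is $M_\gamma$, which is therefore decreasing. In particular $\eta=nM_1$ is decreasing.

For the converse, let $n=2$ and $y=K(w_1)/K(w_2)=\exp\int_{1/\alpha_2}^{1/\alpha_1}\eta(st)\,dt/t$. Then $y\ge1$, and $y$ is decreasing in $s$. The expression in \eqref{maxlocal} equals $(y-1)/\{(1+s)(\alpha_1y+\alpha_2)\}$, so it is decreasing.
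\end{proof}

For example, Clayton copulas with $0\le\theta\le1$ belong to $\cN(2)$. The next theorem shows that larger samples behave differently.

\begin{thm}\label{thm:max3}
\begin{enumerate}[label=(\roman*)]
\item If $\varphi\in\cN(n)$ for some $n\ge3$, then $\rho(t)\to\infty$ as $t\to\infty$. In particular, $\cN(n)$ contains no strict log-concave generator, and so it excludes independence.
\item For $n\ge3$, the Clayton generator with parameter $\theta\ge0$ belongs to $\cN(n)$ if and only if $\theta=1$.
\item The Clayton copula with $\theta=1$ is the only one whose generator belongs to $\cN(n)$ for all $n\ge2$.
\end{enumerate}
\end{thm}
\begin{proof}
Since $\varphi$ is convex, $\rho'\ge-1$ and $\rho$ is bounded near $0$. Hence $\eta\le2$, $K$ is bounded near $\infty$, and $b(\infty)=0$.

(i) If $\eta\equiv0$, then $\rho'\equiv1$ and we are done. Otherwise $\eta_0=\eta(0+)\in(0,2]$. For $s<s_0$, use $M_\gamma(s)\ge M_\gamma(s_0)$ with $\gamma=1/s$:
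\[
\frac{\eta(s)}{2+(n-2)b(1)/b(s)}\ge\frac{\eta(s_0)}{2+(n-2)b(s_0/s)/b(s_0)} .
\]
As $s\to0$, the right side tends to $\eta(s_0)/2$. Since $s_0$ is arbitrary, the lower limit of the left side is at least $\eta_0/2$. This forces $b(s)\to\infty$, and so $\rho(t)\to\infty$ by \eqref{bR}.

(ii) Here $\eta(w)=(1-\theta)/(1+w)$, which is negative if $\theta>1$. If $\theta=1$, then $K$ is constant and \eqref{maxlocal} holds. If $\theta<1$, then
\[
\frac{1-\theta}{M_\gamma(s)}=2(1+s)+(n-2)\gamma^{-\theta}(1+s)^{2-\theta}(1+\gamma s)^{\theta-1}.
\]
Its derivative at $s=0$ is $2+(n-2)\gamma^{-\theta}\{2-\theta-(1-\theta)\gamma\}$, which is negative for large $\gamma$. So $M_\gamma$ is not decreasing.

(iii) Suppose that $\varphi\in\cN(n)$ for all $n\ge2$. Letting $n\to\infty$ in $(n-2)M_\gamma(s)/\gamma$ shows that $sK'(s)/K(\gamma s)$ is decreasing. The function $K$ is increasing and has a finite positive limit at $\infty$. Letting $\gamma\to\infty$ shows that $sK'(s)$ is decreasing. If $K'(s_0)>0$, then $K'(s)\ge s_0K'(s_0)/s$ for $s<s_0$, which contradicts $K>0$. Hence $K$ is constant, $H(w)=K/w$ and $\varphi(t)=1/(1+t/K)$. The converse follows from (ii) and Theorem \ref{thm:max2}.
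\end{proof}

\section{Examples}

Some values of the bounds in Corollary \ref{cor:main} are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$n$ & 3 & 4 & 5 & 10 & $\to\infty$\\ \hline
$\theta_n$ & 2 & 1.781 & 1.643 & 1.348 & 1\\
largest $\lambda$, majorization & 0.707 & 0.678 & 0.656 & 0.598 & 0.5\\
largest $\lambda$, weak supermajorization & 0.595 & 0.574 & 0.561 & 0.533 & 0.5
\end{tabular}
\end{center}

The first example illustrates Theorem \ref{thm:barrier} with the sample $X$ of Example 4.1 in \citet{panja}.

\begin{example}
Let $\varphi(t)=5/\log(t+e^5)$, which belongs to $\cC$ and has index $\infty$. Let $\bar F(x)=e^{-x^{0.3}}$ and
\[
\ba=(0.34,0.65,1.23)\maj\bb=(0.34,0.94,0.94).
\]
With $z=1/s$, the quantiles of the minimums are $\{\log(1+z)\}^{10/3}$. At a common level $q$ we have $\sum e^{5z_{\ba}/\alpha_i}=\sum e^{5z_{\bb}/\beta_i}$. Strict convexity of $H$ and a comparison of the largest terms give
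\[
z_{\ba}<z_{\bb}\le z_{\ba}+0.068\log3 .
\]
So the difference of the quantiles is positive and tends to $0$ in the upper tail. Hence $X_{1:3}\not\le_{disp}Y_{1:3}$.
\end{example}

The second example shows the effect of the sample size.

\begin{example}
The Clayton generator with $\theta=2$ belongs to $\cM(3,3)$. Now take $n=4$ and the exponential baseline, and put $S_j=\sum_i\alpha_i^{-j}$. The survival function of $X_{1:4}$ is $(1+2S_1z+S_2z^2)^{-1/2}$, where $z=e^x-1$. Hence, as $q\to0$,
\[
Q_{\ba}(q)=-\log q-\tfrac12\log S_2+J(\ba)q+O(q^2),\qquad J(\ba)=(S_2-S_1)/\sqrt{S_2}.
\]
Let $\ba=(\frac1{10},\frac1{10},\frac32,\frac94)\maj\bb=(\frac1{10},\frac1{10},\frac{15}8,\frac{15}8)$, with total $3.95$. Both values of $J$ are positive, and
\[
J(\ba)^2=160.641\ldots<160.648\ldots=J(\bb)^2 .
\]
So \eqref{gap} fails for small $q$. Neither $X_{1:4}\le_{disp}Y_{1:4}$ nor $X_{1:4}\le_{ew}Y_{1:4}$ holds.
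\end{example}

The last example illustrates Theorem \ref{thm:max3}.

\begin{example}
Take three independent r.v.'s with a uniform baseline. The distribution function of $X_{3:3}$ is $\prod_i(1+\alpha_iy)^{-1}$, where $y=1/x-1$. Let $m=(\alpha_1\alpha_2\alpha_3)^{1/3}$ and $I(\ba)=m(1-\frac13\sum_i\alpha_i^{-1})$. As $q\to0$,
\[
Q_{1/\ba}(q)=-\tfrac13\log q-\log m+I(\ba)q^{1/3}+O(q^{2/3}).
\]
For $\ba=(0.1,0.6,4.8)\maj\bb=(0.1,2.7,2.7)$ we have $I(\ba)=-1.95\ldots>-2.32\ldots=I(\bb)$. So $Q_{1/\ba}-Q_{1/\bb}$ is not decreasing, and $X_{3:3}\not\ge_\star Y_{3:3}$.
\end{example}

\section{Conclusion}
Under the assumptions of \citet{panja}, and for smooth strict generators, the comparison of minimums extends to two heterogeneous samples whose ordered odds ratios have an increasing quotient. For $n\ge3$ it can extend to all majorized pairs only up to the tail dependence coefficient $2^{-1/\theta_n}$. This bound is attained, and passing to the excess wealth order does not raise it. For maximums, the extension to majorization fails for three independent r.v.'s. Two cases remain open. One is a one-variable criterion like Theorem \ref{thm:exact} for fixed $n$ and index below one. The other is the comparison of maximums under non-strict generators.

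\end{document}
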